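\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Let}{\coloneqq}
\newcommand{\tu}{\tilde{u}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{pstatement}{Problem Statement}
\allowdisplaybreaks

\begin{document}

\title{Deep Model Predictive Control with a Skip Connection: An Exact $H_2$ Stability Margin for Linear Nominal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much state-proportional reconstruction error deep model predictive control (MPC) tolerates, in the worst case over bounded hidden layers and their retraining. For a linear nominal model with inactive constraints, the answer depends on whether the state is wired directly to the output layer. Without such a skip connection, and for a single input, we give an exact variational formula. It lies within a factor $\pi$ of an $H_\infty$ small-gain bound and decays as the bound on the features grows. With a suitably normalized skip connection, and for any number of inputs, the margin is exactly $(1-\theta/2)/\gamma$, where $\theta$ is the learning rate and $\gamma$ is the largest $H_2$ norm of the nominal loop over unit input directions. The learning controller can therefore tolerate arbitrarily many times more error than the same MPC supplied with the ideal weights. Above either margin, a fixed ReLU network and a time-invariant uncertainty produce a periodic orbit. For smooth nonlinear systems with constraints, a skip connection from the MPC costate gives a sufficient condition of the same form, for small initial states and ideal weights.
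\end{abstract}

\begin{IEEEkeywords}
model predictive control, deep learning, adaptive control, absolute stability
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{neural} network that cancels an unknown nonlinearity leaves a reconstruction error even when its weights are ideal. The deep MPC scheme of Mishra, Gasparino, Velasquez and Chowdhary \cite{DeepMPC} combines such a network with tube MPC \cite{Mayne}. Its output layer follows a normalized gradient law, and its hidden layers are replaced from time to time as in \cite{DMRAC}. Convergence to the origin is proved in \cite[Theorem 1]{DeepMPC} when the MPC value function contracts by a factor below $1/\sqrt2$ and the reconstruction error is at most quadratic in the state. The admissible coefficient is proportional to $\sqrt{1-\theta}/\sigma$, where $\theta$ is the learning rate and $\sigma$ bounds the features.

Errors proportional to the state are the more common model, and sufficient conditions for them have a long history. They include conic sector conditions \cite{OPL}, relative dead zones \cite{KA} and neural adaptive designs \cite{HHH}. The energy gain of the gradient law itself is also well understood \cite{HSK}. Recently, K\"ohler \cite{Kohler} bounded the cumulative tracking error of a nonlinear adaptive MPC linearly in the disturbance energy, which again leads to a condition of small-gain type. In the other direction, bursting gives lower bounds on the worst-case performance of adaptive algorithms under perturbations \cite{Anderson,Tsakalis}. We are not aware of a result that locates the size of a state-proportional error at which convergence is lost.

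We ask for this threshold, and how it compares with that of a controller which is handed the ideal weights. One might expect that having to learn the weights can only reduce robustness. For the architecture of \cite{DeepMPC} with a large feature bound, it does. However, once the state is also fed to the output layer, learning can increase robustness by an unbounded factor.

The reason is that the weights of this skip connection accumulate the correlation between the state and the uncancelled uncertainty. Apart from the effect of projection, bounded weights force this correlation to remain bounded. A worst-case error then acts on the MPC loop like white noise, so the relevant gain is the $H_2$ norm. Several parts of this idea are known in other settings. Vanishing correlations underlie self-tuning regulators \cite{AW} and defensive forecasting \cite{VTS}. Deterministic signals with small correlations recover the $H_2$ norm \cite{Paganini}, which also governs mean square stability under multiplicative white noise \cite{WB}. Logarithmic Lyapunov functions for normalized laws appear in \cite{Johansson}. Here these ideas lead to an exact deterministic margin, with no randomness or excitation assumed.

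The contributions are as follows.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item For single-input linear nominal models with inactive constraints, we find the margin of the update law of \cite{DeepMPC} in the worst case over hidden layers (Theorem \ref{th:plain}). For state-proportional errors, a factor of order $1/\sigma$ is unavoidable, and the exact dependence on the learning rate is $1-\theta/2$.
\item In the same setting, but with a skip connection and any number of inputs, we find the margin in closed form (Theorem \ref{th:skip}). Proposition \ref{prop:compare} compares it with the ideal weights and with arbitrary causal controllers.
\item For smooth nonlinear systems, we prove constraint satisfaction and convergence under a condition of the same form, on an explicit region (Theorem \ref{th:nonlinear}).
\end{enumerate}

\subsection*{Organization}
The problem is stated in \S\ref{s:setup}. The two networks are described in \S\ref{s:adaptive} and the MPC in \S\ref{s:MPC}. The main results are in \S\ref{s:stability}. They are evaluated for wing-rock dynamics in \S\ref{s:example}, and \S\ref{s:conclusion} concludes. All proofs are collected in the appendix.

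\subsection*{Notations}
The Euclidean norm and its induced norm are written $\norm{\cdot}$, the Frobenius norm is $\norm{\cdot}_F$, and $\norm{x}_P^2=x^\top Px$. The $i$th column of $K$ is $K^{(i)}$, and $[K;K']$ denotes vertical stacking. For a stable transfer matrix, $\norm{G}_\infty=\max_{|z|=1}\norm{G(z)}$.

\section{Problem setup}\label{s:setup}
Consider the system
\begin{equation}\label{e:system}
x_{t+1}=f(x_t)+g(x_t)\bigl(u_t+h_t(x_t)\bigr),
\end{equation}
where $x_t\in\R^d$, $u_t\in\R^m$, the maps $f$ and $g$ are known, and $g(x)$ has rank $m$. We allow the uncertainty $h_t$ to depend on time, but the periodic orbits constructed below use a time-invariant one. We study regulation, so the reference is zero.

The control is $u_t=u_t^m+u_t^a$, the sum of an MPC component and a network component. With $\bar f(x,u)\Let f(x)+g(x)u$,
\begin{equation}\label{e:loop}
x_{t+1}=\bar f(x_t,u_t^m)+g(x_t)\tu_t,\qquad \tu_t\Let u_t^a+h_t(x_t).
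\end{equation}
The uncancelled uncertainty $\tu_t$ can be recovered from \eqref{e:loop} once $x_{t+1}$ is measured.

Fix $n\ge3$, $\sigma>1$ and $\bar W_1,\dots,\bar W_m>0$, and put $\bar W\Let\sum_i\bar W_i^2$. Let $\psi_t:\R^d\to\R^n$ be the map computed by the hidden layers in use at time $t$. We place no restriction on how or when they are retrained. The size of the state is measured by a function $\zeta\ge0$, specified in \S\ref{s:MPC}.

\begin{assumption}\label{as:sector}\rm
The first entry of $\psi_t$ is the bias $1$, and $\norm{\psi_t(x)}\le\sigma$. There is $W^\ast$ with $\norm{W^{\ast(i)}}\le\bar W_i$ such that the reconstruction error $\varepsilon_t\Let h_t-W^{\ast\top}\psi_t$ satisfies
\[
\norm{\varepsilon_t(x)}\le\beta\,\zeta(x)\qquad\text{for all $t$ and $x$.}
\]
\end{assumption}

As in \cite{DeepMPC}, one matrix $W^\ast$ serves all hidden layers. We use a single bias entry for every $m$.

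\begin{definition}\label{def:margin}\rm
The \emph{margin} of a controller is the supremum of those $\beta$ for which $x_t\to0$ for all $(h_t)$ and $(\psi_t)$ satisfying Assumption \ref{as:sector}, all initial states, and all initial weights in the controller's projection set.
\end{definition}

\begin{pstatement}\rm
Determine the margin of deep MPC, and decide whether it can exceed the margin obtained with the ideal cancellation $u_t^a=-W^{\ast\top}\psi_t(x_t)$.
\end{pstatement}

\section{Learning based controller}\label{s:adaptive}
Fix a learning rate $\theta\in(0,2)$ and put
\[
\kappa\Let1-\theta/2 .
\]
Given a regressor $\phi_t$ and a normalizer $\nu_t\ge\norm{\phi_t}$, the output layer is
\begin{equation}\label{e:law}
u_t^a=-K_t^\top\phi_t,\qquad
K_{t+1}=\proj\Bigl(K_t+\frac{\theta}{\nu_t^2}\phi_t\tu_t^\top\Bigr),
\end{equation}
where $\proj$ projects each column onto a ball centered at zero.

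\subsection{The plain network}
The law of \cite{DeepMPC} is \eqref{e:law} with $\phi_t=\psi_t(x_t)$, $\nu_t=\norm{\phi_t}$ and radii $\bar W_i$. We denote its margin by $\beta_{\rm pl}$.

\subsection{The network with a skip connection}
In \S\ref{s:MPC} the MPC supplies a function $V\ge0$, a signal $\chi$ with $\norm{\chi(x)}^2\le V(x)$, and a number $\gamma>0$. For a scale $s>0$, we use \eqref{e:law} with
\begin{equation}\label{e:skip}
\phi_t=[\psi_t(x_t);\,s\chi(x_t)],\qquad \nu_t^2=\sigma^2+s^2V(x_t),
\end{equation}
and with radii $\bigl(\bar W_i^2+\kappa^2/(s\gamma)^2\bigr)^{1/2}$. We denote its margin by $\beta_{\rm sk}$. The design does not use $\beta$.

For linear models, $\chi$ is an invertible linear function of the state and $\norm{\chi}^2=V$. If one also appends to $\psi_t$ the neuron $(\sigma^2-\norm{\psi_t}^2)^{1/2}$, with ideal weight zero, then $\nu_t=\norm{\phi_t}$. In that case the update law is the one in \cite{DeepMPC}, and only the network and the radii have changed.

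Both networks obey the standard energy inequality of gradient laws.

\begin{lemma}\label{lem:energy}
For every $W$ in the projection set,
\begin{multline*}
\norm{K_{t+1}-W}_F^2-\norm{K_t-W}_F^2\\
\le\frac{2\theta}{\nu_t^2}\Bigl(\tu_t^\top\bigl(h_t(x_t)-W^\top\phi_t\bigr)-\kappa\norm{\tu_t}^2\Bigr).
\end{multline*}
Equality holds if the projection is inactive and $\nu_t=\norm{\phi_t}$.
\end{lemma}

\section{Model predictive controller}\label{s:MPC}
Let $c_{\rm s}(x,u)=\norm{x}_Q^2+\norm{u}_R^2$ and $c_{\rm f}(x)=\norm{x}_{Q_f}^2$, with $Q,R,Q_f\succ0$. At the state $x$, the MPC minimizes
\begin{equation}\label{e:MPC}
J(x,\mathbf u)\Let\sum_{i=0}^{N-1}c_{\rm s}(\bar x_i,u_i)+c_{\rm f}(\bar x_N)
\end{equation}
over $u_i\in\mathbb U'$, where $\bar x_0=x$ and $\bar x_{i+1}=\bar f(\bar x_i,u_i)$. We fix a minimizer for each $x$, write $u^m(x)$ for its first element, and write $V_m(x)$ for the minimum. We consider two settings.

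\emph{Linear setting.} Here $f(x)=A_0x$, $g(x)=B$, and the constraints are omitted, so $u^m(x)=Fx$. We assume that $A\Let A_0+BF$ is Schur stable and that $\zeta(x)=\norm{Cx}$ with $(C,A)$ observable. The loop \eqref{e:loop} becomes
\begin{equation}\label{e:linear}
x_{t+1}=Ax_t+B\tu_t .
\end{equation}
Let $G(z)\Let C(zI-A)^{-1}B$, let $P\succ0$ solve $P=A^\top PA+C^\top C$, and put
\begin{equation}\label{e:gamma}
\gamma^2\Let\lambda_{\max}(B^\top PB)=\max_{\norm v=1}\sum_{k\ge0}\norm{CA^kBv}^2 .
\end{equation}
Thus $\gamma$ is the largest $H_2$ norm of $Gv$ over unit vectors $v$. In particular, $\gamma\le\norm G_\infty$.

\emph{Nonlinear setting.} Here $f$ and $g$ are $C^2$ and $f(0)=0$. The constraints are $x_t\in\mathcal X$ and $\norm{u_t}_\infty\le u_{\max}$. An authority $\bar u\in(0,u_{\max})$ is reserved for the network, so $\mathbb U'=\{u\mid\norm u_\infty\le u_{\max}-\bar u\}$. Unlike \cite{DeepMPC}, we impose $\mathbb U'$ on the first move too, so that the MPC can be solved before the network is evaluated. We take $\zeta(x)^2=c_{\rm s}(x,u^m(x))$ and make the usual terminal assumption \cite{Mayne}.

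\begin{assumption}\label{as:terminal}\rm
There is $c>0$ with $\mathcal X_c\Let\{x\mid V_m(x)\le c\}\subset\mathcal X$ such that, whenever $c_{\rm f}(x)\le c$, some $u'\in\mathbb U'$ satisfies $c_{\rm f}(\bar f(x,u'))-c_{\rm f}(x)\le-c_{\rm s}(x,u')$.
\end{assumption}

For $x\in\mathcal X_c$, the optimal terminal state satisfies $c_{\rm f}(\bar x_N)\le c$. Let $\mathbf u^+(x)$ be the minimizer shifted by one step and completed by the corresponding $u'$. The costate in the input directions is
\[
\ell(x)\Let\tfrac12\,g(x)^\top\nabla_xJ\bigl(\bar f(x,u^m(x)),\mathbf u^+(x)\bigr).
\]

In both settings we need the following expansion, for some matrix $M$:
\begin{equation}\label{e:expansion}
\begin{gathered}
\begin{multlined}
V\bigl(\bar f(x,u^m(x))+g(x)\tu\bigr)-V(x)\\
\le-\zeta(x)^2+2\gamma\,\tu^\top M^\top\chi(x)+\gamma^2\norm{\tu}^2,
\end{multlined}\\
\norm{\chi(x)}^2\le V(x),\qquad\norm M\le1 .
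\end{gathered}
\end{equation}

\begin{lemma}\label{lem:expansion}
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item In the linear setting, \eqref{e:expansion} holds for all $x$ and $\tu$, with $V(x)=\norm x_P^2$, $\chi(x)=P^{1/2}x$ and $\gamma$ given by \eqref{e:gamma}.
\item In the nonlinear setting under Assumption \ref{as:terminal}, there is $\gamma>0$ such that \eqref{e:expansion} holds for $x\in\mathcal X_c$ and $\norm{\tu}\le2\bar u$, with $V=V_m$, $\chi=\ell/\gamma$ and $M=I$.
\end{enumerate}
\end{lemma}

\section{Algorithm and stability}\label{s:stability}
Algorithm \ref{a:algo} summarizes the controller with a skip connection.

\begin{algorithm}
\caption{deep MPC with a skip connection}\label{a:algo}
\begin{algorithmic}[1]
\Require $\theta\in(0,2)$, $s>0$, $K_0$, and $V,\chi,\gamma$ from Lemma \ref{lem:expansion}
\For{each $t$}
\State load the current hidden layers $\psi_t$
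\State minimize \eqref{e:MPC} and set $u_t^m=u^m(x_t)$
\State form $\phi_t$ and $\nu_t$ by \eqref{e:skip}
\State apply $u_t=u_t^m-K_t^\top\phi_t$ and measure $x_{t+1}$
\State recover $\tu_t$ from \eqref{e:loop} and update $K_t$ by \eqref{e:law}
\EndFor
\end{algorithmic}
\end{algorithm}

Above the margin, convergence will fail in the following strong sense.

\begin{definition}\label{def:orbits}\rm
A controller \emph{has small periodic orbits} at the level $\beta$ if the following holds for every $\eta>0$. There are a fixed ReLU network $\psi$ and a fixed Lipschitz function $h$, satisfying Assumption \ref{as:sector} with a reconstruction error that vanishes near the origin, such that the closed loop has a nonconstant periodic state trajectory with $K_0=0$. Moreover, $\sup\norm h$ and the states, controls and weights along this trajectory are smaller than $\eta$ in norm.
\end{definition}

Since these orbits are arbitrarily small, they persist under any constraints that contain the origin in their interior.

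We begin with the plain network and $m=1$. Define
\begin{equation}\label{e:Gamma}
\Gamma_\sigma\Let\sup\frac{\sum_tw_t|\tu_t|\norm{Cx_t}}{\sum_tw_t\tu_t^2},
\end{equation}
where the supremum is over weights $w_t\in[\sigma^{-2},1]$ and nonzero finitely supported inputs to \eqref{e:linear} with $x_0=0$.

\begin{theorem}\label{th:plain}
In the linear setting with $m=1$, the plain network has margin $\beta_{\rm pl}=\kappa/\Gamma_\sigma$, and it has small periodic orbits at every larger level. Furthermore,
\begin{equation}\label{e:sandwich}
\frac{(1+\sigma)^2}{4\sigma}\,\Gamma_1\le\Gamma_\sigma\le\frac{1+\sigma^2}{2\sigma}\norm G_\infty
\end{equation}
and $\Gamma_1\ge\max\{\frac2\pi\norm G_\infty,\norm{G(1)}\}$. Consequently,
\[
1\le\beta_{\rm pl}\,\frac{(\sigma+\sigma^{-1})\norm G_\infty}{2-\theta}\le\pi .
\]
\end{theorem}

So an $H_\infty$ small-gain condition is necessary up to a factor $\pi$ for every such plant, even for static errors and fixed hidden layers. With the constant normalizer $\nu_t=\sigma$, the same proof with constant $w_t$ gives the margin $\kappa/\Gamma_1\le\pi\kappa/(2\norm G_\infty)$. This removes the dependence on $\sigma$ but keeps the $H_\infty$ norm.

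To treat the skip connection, we measure the distance of $K_t$ from
\[
W^\circ\Let\Bigl[W^\ast;\ \frac{\kappa}{s\gamma}M\Bigr]
\]
instead of its distance from the ideal weights $[W^\ast;0]$. The second block is chosen to cancel the cross term in \eqref{e:expansion}. Define
\[
\mathcal V_t\Let\frac1{s^2}\log\bigl(\sigma^2+s^2V(x_t)\bigr)+\frac{\gamma^2}{\kappa\theta}\norm{K_t-W^\circ}_F^2 .
\]

\begin{lemma}\label{lem:lyapunov}
Let Assumption \ref{as:sector} hold. At every step of Algorithm \ref{a:algo} at which \eqref{e:expansion} holds for $(x_t,\tu_t)$,
\[
\mathcal V_{t+1}-\mathcal V_t\le-\Bigl(1-\frac{\beta\gamma}{\kappa}\Bigr)\frac{\zeta(x_t)^2+\gamma^2\norm{\tu_t}^2}{\nu_t^2}.
\]
\end{lemma}

Our main result is that the resulting condition on $\beta$ is exact for every linear plant.

\begin{theorem}\label{th:skip}
In the linear setting, for every $m\ge1$, $\theta\in(0,2)$ and $s>0$, Algorithm \ref{a:algo} has margin
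\[
\beta_{\rm sk}=\frac{1-\theta/2}{\sqrt{\lambda_{\max}(B^\top PB)}} .
\]
For $\beta<\beta_{\rm sk}$, every state trajectory is square summable. For $\beta>\beta_{\rm sk}$, the algorithm has small periodic orbits.
\end{theorem}

The improvement does not come from a better approximation of $h_t$. The error may change sign arbitrarily in time, or be an even function such as $\beta\norm{Cx}$, and then no fixed linear term reduces it.

Let $\beta_{\rm id}$ be the margin of the same MPC with the ideal cancellation $u_t^a=-W^{\ast\top}\psi_t(x_t)$.

\begin{proposition}\label{prop:compare}
The following hold in the linear setting.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item $1/\norm G_\infty\le\beta_{\rm id}\le1/\max\{\gamma,\norm{G(1)}\}$. In particular, $\beta_{\rm sk}\ge\kappa\beta_{\rm id}$.
\item Let $Q=C^\top C\succ0$ and $R=\rho I$, and let $Q_f$ be the stabilizing solution of the Riccati equation. Then $\gamma$ tends to a limit $\gamma_0>0$ as $\rho\to0$, and no deterministic causal controller, even one that knows $W^\ast$, has a margin above $1/\gamma_0$.
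\end{enumerate}
\end{proposition}

For the scalar loop with $A=a\in(0,1)$ and $B=C=1$, we obtain
\[
\beta_{\rm pl}<\beta_{\rm id}=1-a,\qquad \beta_{\rm sk}=\kappa\sqrt{1-a^2}.
\]
Hence $\beta_{\rm sk}/\beta_{\rm id}\to\infty$ as $a\to1$, which is the regime of fast sampling.

Part (ii) is an uncertainty threshold of a familiar kind \cite{AKG,FuXie}. It shows that Algorithm \ref{a:algo} approaches the limit of all controllers as $\theta,\rho\to0$. One can of course also gain robustness by making the nominal feedback more aggressive. The skip connection differs in that it does nothing when it is not needed: if $\varepsilon_t=0$ and $K_0=[W^\ast;0]$, the closed loop is exactly the nominal MPC loop.

The sufficiency part of Theorem \ref{th:skip} extends to constrained nonlinear systems. Put $\bar W_+\Let\bar W+m\kappa^2/(s\gamma)^2$.

\begin{theorem}\label{th:nonlinear}
In the nonlinear setting, let Assumption \ref{as:terminal} hold and let Assumption \ref{as:sector} hold on $\mathcal X_c$. Run Algorithm \ref{a:algo} with the data of Lemma \ref{lem:expansion}(ii) and $K_0=0$. Suppose that $\beta<\kappa/\gamma$ and
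\begin{gather}
(\sigma^2+s^2c)\,\bar W_+\le\bar u^2,\label{e:authority}\\
\bigl(\sigma^2+s^2V_m(x_0)\bigr)\exp\Bigl(\frac{s^2\gamma^2\bar W_+}{\kappa\theta}\Bigr)\le\sigma^2+s^2c .\label{e:region}
\end{gather}
Then the state and control constraints hold for all $t$, and $\sum_t\norm{x_t}^2<\infty$.
\end{theorem}

Conditions \eqref{e:authority} and \eqref{e:region} do not involve $\beta$. For any $\theta$, they hold if one first takes $c$ small, then $s$ large, and then $\bar W\le(s\gamma)^{-2}$ and $V_m(x_0)$ small. Decreasing $c$ preserves Assumption \ref{as:terminal} and \eqref{e:expansion}. In contrast to \cite[Theorem 1]{DeepMPC}, the error may be linear in the state, there is no condition on the contraction factor, and the threshold does not depend on $\sigma$.

\section{Numerical example}\label{s:example}
We evaluate the margins for the nominal wing-rock model and cost of \cite{DeepMPC}:
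\[
A_0=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\\tau\end{bmatrix},\quad Q=I,\quad R=0.1,
\]
with $\tau=0.05$. We use the Riccati terminal cost and $C=I$. We take $\sigma=2$, which is the bound for a bias and three $\tanh$ neurons. Then $F\approx-[2.859\ \ 3.799]$ and
\[
G(z)\approx\frac{[\tau^2;\ \tau(z-1)]}{z^2-1.81005z+0.81720}.
\]
On the unit circle, with $y=|z-1|^2$, the return difference identity gives
\[
\norm{G(z)}^2=\norm{G(1)}^2\frac{\tau^4+\tau^2y}{\tau^4+\tau^2y+0.1y^2}.
\]
Thus $\norm G_\infty=\norm{G(1)}\approx0.3498$, whereas $\gamma\approx0.0997$. The entries below are evaluations of our formulas and involve no simulation.
\begin{center}
\begin{tabular}{c|ccc}
$\theta$&plain network&ideal weights&skip connection\\\hline
$0.9$&$[1.25,\,1.40]$&$2.86$&$5.52$\\
$0.1$&$[2.17,\,2.42]$&$2.86$&$9.53$
\end{tabular}
\end{center}
At the learning rate $0.9$ used in \cite{DeepMPC}, the plain network has less than half the margin of the ideal weights. The skip connection has almost twice that margin.

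\section{Conclusion}\label{s:conclusion}
For linear nominal models, a skip connection gives deep MPC an exact margin that is computed from one Lyapunov equation and can exceed the margin of the ideal weights by any factor. These margins are worst cases over hidden layers, so a particular network may tolerate more. A small learning rate enlarges the margin, but the bound on the transient in \eqref{e:region} grows exponentially in $1/\theta$. We have not determined the behavior at the threshold itself or the exact margin of the plain network for several inputs. For nonlinear systems we have proved sufficiency only.

\appendix

\begin{proof}[Proof of Lemma \ref{lem:energy}]
The projection does not increase the distance to $W$. Before projection, the squared distance changes by
\[
\frac{2\theta}{\nu_t^2}\tu_t^\top(K_t-W)^\top\phi_t+\frac{\theta^2}{\nu_t^4}\norm{\phi_t}^2\norm{\tu_t}^2 .
\]
Substitute $(K_t-W)^\top\phi_t=h_t(x_t)-W^\top\phi_t-\tu_t$ and use $\norm{\phi_t}\le\nu_t$.
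\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expansion}]
(i) We have
\begin{multline*}
\norm{Ax+B\tu}_P^2-\norm x_P^2\\
=-\norm{Cx}^2+2\tu^\top B^\top PAx+\tu^\top B^\top PB\tu .
\end{multline*}
Take $M=\gamma^{-1}(P^{-1/2}A^\top P^{1/2})(P^{1/2}B)$. The first factor in parentheses has norm at most one because $A^\top PA\preceq P$. The second has norm $\gamma$.

(ii) For $x\in\mathcal X_c$, put
\[
j_x(\tu)\Let J\bigl(\bar f(x,u^m(x))+g(x)\tu,\mathbf u^+(x)\bigr).
\]
The MPC problem has no state constraints, so $\mathbf u^+(x)$ is feasible at every state. Hence $j_x(\tu)$ is an upper bound for $V_m$ at the successor state. Assumption \ref{as:terminal} gives $j_x(0)\le V_m(x)-\zeta(x)^2$, and $\nabla j_x(0)=2\ell(x)$.

The sets $\mathcal X_c$ and $\mathbb U'$ are bounded and $J$ is $C^2$. We can therefore choose $\gamma$ such that $\nabla^2j_x(\tu)\preceq2\gamma^2I$ and $\norm{\ell(x)}\le2\bar u\gamma^2$ for all $x\in\mathcal X_c$ and $\norm{\tu}\le2\bar u$. Taylor's theorem gives the first inequality in \eqref{e:expansion}. At $\tu=-\ell(x)/\gamma^2$ it implies $0\le V_m(x)-\norm{\ell(x)}^2/\gamma^2$, which is the second.
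\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lyapunov}]
The columns of $M$ have norm at most one, so $W^\circ$ lies in the projection set. Omitting the argument $x_t$, we have $h_t-W^{\circ\top}\phi_t=\varepsilon_t-(\kappa/\gamma)M^\top\chi$. By concavity of the logarithm, the first term of $\mathcal V_t$ changes by at most $(V(x_{t+1})-V(x_t))/\nu_t^2$. Lemma \ref{lem:energy} and \eqref{e:expansion} now give
\begin{align*}
\nu_t^2(\mathcal V_{t+1}-\mathcal V_t)
&\le-\zeta^2+2\gamma\tu_t^\top M^\top\chi+\gamma^2\norm{\tu_t}^2\\
&\quad+\frac{2\gamma^2}{\kappa}\Bigl(\tu_t^\top\varepsilon_t-\frac\kappa\gamma\tu_t^\top M^\top\chi-\kappa\norm{\tu_t}^2\Bigr)\\
&=-\zeta^2-\gamma^2\norm{\tu_t}^2+\frac{2\gamma^2}{\kappa}\tu_t^\top\varepsilon_t .
\end{align*}
Since $\norm{\varepsilon_t}\le\beta\zeta$, the last term is at most $(\beta\gamma/\kappa)(\zeta^2+\gamma^2\norm{\tu_t}^2)$.
\end{proof}

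The periodic orbits in Theorems \ref{th:plain} and \ref{th:skip} come from two auxiliary lemmas. Fix a unit vector $v$ attaining the maximum in \eqref{e:gamma}, with $v=1$ if $m=1$. Put $b=Bv$ and consider scalar inputs $e_t$ to
\begin{equation}\label{e:scalar}
x_{t+1}=Ax_t+be_t .
\end{equation}
Let $\mathcal R$ be the reachable subspace of $(A,b)$.

An \emph{excursion} is a finite input that takes the state from $0$ back to $0$. Every finite input applied at $x_0=0$ can be completed to an excursion: wait with zero input, and then steer to the origin within $\mathcal R$ in $d$ steps. The inputs and states in these last steps tend to zero as the wait grows.

A \emph{cycle} of half-period $T$ is a solution of \eqref{e:scalar} with $e_{t+T}=-e_t$ and $x_{t+T}=-x_t$. Since $A$ is Schur stable, each $e=(e_0,\dots,e_{T-1})$ determines exactly one cycle, whose states lie in $\mathcal R$ and depend linearly on $e$. The cycle is \emph{simple} if $x_0,\dots,x_{2T-1}$ are distinct. We write $q(e)\Let\sum_{t<T}e_tx_t\in\mathcal R$.

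\begin{lemma}\label{lem:simple}
Pad a nonzero excursion of length $L$ with zeros to an even length $T\ge2L+2d$. Arbitrarily close to the resulting cycle, there is a simple cycle with the same value of $q$ at which the derivative of $q:\R^T\to\mathcal R$ is surjective.
\end{lemma}

\begin{proof}
The set $\Omega=\{\omega\in\mathbb C\mid\omega^T=-1\}$ contains no real number. Let $H(\omega)=(\omega I-A)^{-1}b\ne0$, and expand $e_t=\sum_{\omega\in\Omega}\hat e_\omega\omega^t$. Then
\[
x_t=\sum_\omega\hat e_\omega H(\omega)\omega^t,\qquad
q(e)=T\sum_\omega|\hat e_\omega|^2\re H(\omega).
\]
The coefficient $\hat e_\omega=T^{-1}\sum_{t<L}e_t\omega^{-t}$ vanishes for at most $L-1$ values of $\omega$. Multiply each $\hat e_\omega$ by $\exp(\mathrm i\alpha_\omega)$, where $\alpha_{\bar\omega}=-\alpha_\omega$. This gives a real cycle with the same value of $q$.

Let $0<j<2T$. Two neighboring points of $\Omega$ cannot both satisfy $\omega^j=1$, since this would force $j=T$, whereas $\omega^T=-1$. So at least $T/2\ge L$ points have $\omega^j\ne1$, and one of them has $\hat e_\omega\ne0$. Therefore $x_{t+j}-x_t$ is a nonzero trigonometric polynomial in the phases, and its zero set is closed and nowhere dense. Arbitrarily small phases avoid these finitely many sets and give a simple cycle.

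By varying the moduli $|\hat e_\omega|$, we see that the range of the derivative of $q$ contains $\re H(\omega)$ for at least $T-L+1>2d$ points $\omega$. Let $p\in\mathcal R$ be orthogonal to these vectors. On the unit circle, $|\det(\omega I-A)|^2p^\top\re H(\omega)$ is a trigonometric polynomial of degree at most $d$, so it vanishes identically. Since
\[
p^\top\re H(\mathrm e^{\mathrm i\alpha})=\sum_{k\ge1}p^\top A^{k-1}b\cos k\alpha,
\]
the vector $p$ is orthogonal to $\mathcal R$, and hence $p=0$.
\end{proof}

In the next lemma, $S=0$ and $\sigma_t\in(1,\sigma]$ for the plain network. For the network with a skip connection, $S=sP^{1/2}$ and $\sigma_t=\sigma$.

\begin{lemma}\label{lem:realize}
Fix $T$ and $\sigma_0,\dots,\sigma_{T-1}$. Suppose that for every small $\delta>0$ there is a simple cycle of half-period $T$ and size $O(\delta)$ such that, with $\nu_t^2=\sigma_t^2+\norm{Sx_t}^2$,
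\begin{gather}
\sum_{t<T}\nu_t^{-2}e_tSx_t=0,\label{e:balance}\\
\sum_{t<T}\nu_t^{-2}\bigl(\beta|e_t|\norm{Cx_t}-\kappa e_t^2\bigr)>0 .\label{e:surplus}
\end{gather}
Then the controller has small periodic orbits at the level $\beta$.
\end{lemma}

\begin{proof}
Choose $\beta'\in(0,\beta)$ that turns \eqref{e:surplus} into an equality. Put $\epsilon_t=\beta'\sign(e_t)\norm{Cx_t}$ and $\mu_t=\theta/\nu_t^2$, extending $\sigma_t$ with period $T$. We construct the weight error in three blocks: $a_t\in\R$ for the bias, $y_t\in\R^2$ for two hidden features, and $k_t\in\R^d$ for the skip connection. The remaining $n-3$ features and their weights are zero and are suppressed. For the plain network, $k_t=0$ and the last block is dropped.

\emph{Bias and skip weights.} Set
\begin{align*}
a_{t+1}&=a_t+\mu_te_t,&a_0&=-\tfrac12\textstyle\sum_{t<T}\mu_te_t,\\
k_{t+1}&=k_t+\mu_te_tSx_t,&k_0&=0 .
\end{align*}
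Then $a_{t+T}=-a_t$, and $k_{t+T}=k_t$ by \eqref{e:balance}. Hence
\[
r_t\Let\epsilon_t-e_t-a_t-k_t^\top Sx_t
\]
satisfies $r_{t+T}=-r_t$ and $r_t=O(\delta)$.

\emph{Hidden features.} Take $\norm{y_0}=\sqrt\delta$. For $t<T$, choose $p_t\in\R^2$ and define $y_{t+1}$ by
\begin{equation}\label{e:hidden}
\norm{p_t}^2=\sigma_t^2-1,\quad y_t^\top p_t=r_t,\quad y_{t+1}=y_t+\mu_te_tp_t .
\end{equation}
This is possible for small $\delta$ because $\norm{y_t}=\sqrt\delta+O(\delta)$. The vectors $\tilde k_t=[a_t;y_t;k_t]$ and $\phi_t=[1;p_t;Sx_t]$ satisfy
\begin{equation}\label{e:consistent}
\norm{\phi_t}=\nu_t,\quad \tilde k_t^\top\phi_t=\epsilon_t-e_t,\quad \tilde k_{t+1}=\tilde k_t+\mu_te_t\phi_t .
\end{equation}
Expanding the squares and using the choice of $\beta'$, we get
\[
\|\tilde k_T\|^2-\|\tilde k_0\|^2=2\sum_{t<T}\mu_t(e_t\epsilon_t-\kappa e_t^2)=0 .
\]
Since $|a_T|=|a_0|$ and $k_T=k_0$, it follows that $\norm{y_T}=\norm{y_0}$.

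Let $U$ be an orthogonal reflection that exchanges $y_0$ and $y_T$. Put $p_{t+T}=-Up_t$ for $t<T$ and $y_{t+T}=Uy_t$ for $t\le T$. Then \eqref{e:hidden} and \eqref{e:consistent} hold for all $t<2T$. Also $y_{2T}=Uy_T=y_0$, so $\tilde k_{2T}=\tilde k_0$.

\emph{Network and uncertainty.} The $2T$ states are distinct, and they are nonzero because $x_{t+T}=-x_t$. Choose $\lambda>0$ so small that the functions $\Lambda_t(x)=\max\{0,1-\norm{x-x_t}_1/\lambda\}$, $t<2T$, have disjoint supports that avoid the origin. Each is computed by a ReLU network. Define $W^\ast=-[a_0;y_0]v^\top$ and
\begin{align*}
\psi(x)&=\Bigl[1;\ \sum_{t<2T}\Lambda_t(x)p_t\Bigr],\\
h(x)&=W^{\ast\top}\psi(x)+\beta'\norm{Cx}\sum_{t<2T}\Lambda_t(x)\sign(e_t)\,v .
\end{align*}
Assumption \ref{as:sector} holds for small $\delta$.

Start from the state $x_0$ of the cycle with $K_0=0$. By \eqref{e:consistent} and induction, $\tu_t=e_tv$, the state follows the cycle, and $K_t=(\tilde k_t-\tilde k_0)v^\top$. These weights are $O(\delta)$, so the projection is inactive. All quantities in Definition \ref{def:orbits} are $O(\sqrt\delta)$.
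\end{proof}

\begin{proof}[Proof of Theorem \ref{th:plain}]
\emph{Convergence.} Let $\beta\Gamma_\sigma<\kappa$. Put $w_t=\nu_t^{-2}\in[\sigma^{-2},1]$ and $E_T=\sum_{t<T}w_t\tu_t^2$. Summing Lemma \ref{lem:energy} with $W=W^\ast$ gives
\[
\kappa E_T\le\frac{\norm{K_0-W^\ast}^2}{2\theta}+\beta\sum_{t<T}w_t|\tu_t|\norm{Cx_t}.
\]
Split $x_t$ into its forced response and $A^tx_0$. By causality, \eqref{e:Gamma} and the Cauchy--Schwarz inequality, the last sum is at most $\Gamma_\sigma E_T+\norm{x_0}_PE_T^{1/2}$. Thus $E_T$ is bounded, so $\tu_t\to0$ and $x_t\to0$.

\emph{Periodic orbits.} Let $\beta\Gamma_\sigma>\kappa$. Some finite input and weights satisfy
\[
\sum_tw_t\bigl(\beta|e_t|\norm{Cx_t}-\kappa e_t^2\bigr)>0,
\]
and by continuity we may assume $w_t<1$. Complete the input to an excursion and apply Lemma \ref{lem:simple}, giving the added steps the weight $\sigma^{-2}$. For a long wait and a close simple cycle, the strict inequality persists. Scale this cycle by $\delta$ and apply Lemma \ref{lem:realize} with $\sigma_t=w_t^{-1/2}$.

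\emph{Upper bound in \eqref{e:sandwich}.} We use the argument behind Kantorovich's inequality. Multiply the weights by $\sigma$, so that $w_t\in[\sigma^{-1},\sigma]$. Then $w_t^2+1\le(\sigma+\sigma^{-1})w_t$. With $o_t=\norm G_\infty|\tu_t|$,
\[
2w_to_t\norm{Cx_t}-(\sigma+\sigma^{-1})w_to_t^2\le\norm{Cx_t}^2-o_t^2 .
\]
The right side has a nonpositive sum over $t$, which proves the bound.

\emph{Lower bound in \eqref{e:sandwich}.} Take a finite input $\bar e$ with response $\bar x$. Let $\xi_t$ be independent and uniform on $\{1,\sigma\}$, and put $\tu_t=\xi_t\bar e_t$ and $w_t=\xi_t^{-2}$. The denominator in \eqref{e:Gamma} equals $\sum_t\bar e_t^2$. The state $x_t$ is independent of $\xi_t$ and has mean $\E[\xi_0]\bar x_t$. By Jensen's inequality, the expected numerator is at least
\[
\E[\xi_0^{-1}]\,\E[\xi_0]\sum_t|\bar e_t|\norm{C\bar x_t},
\]
and $\E[\xi_0^{-1}]\E[\xi_0]=(1+\sigma)^2/(4\sigma)$.

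\emph{Bounds on $\Gamma_1$.} Long constant inputs give $\Gamma_1\ge\norm{G(1)}$. Next take long segments of $\cos\alpha t$ with $\alpha/\pi$ irrational, and let $G_i$ be the entries of $G(\mathrm e^{\mathrm i\alpha})\neq0$. For every $\varphi$, the time average of
\[
2|\cos\alpha t\,\cos(\alpha t+\varphi)|=|\cos\varphi+\cos(2\alpha t+\varphi)|
\]
is at least $2/\pi$, by equidistribution and because zero is a median of the cosine. Also $\norm{z}\ge\sum_i|G_i||z_i|/\norm{G(\mathrm e^{\mathrm i\alpha})}$ for every vector $z$. Applying this to the steady-state response $z=Cx_t$ gives $\Gamma_1\ge\frac2\pi\norm{G(\mathrm e^{\mathrm i\alpha})}$. Taking the supremum over $\alpha$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:skip}]
\emph{Convergence.} Let $\beta\gamma<\kappa$. By Lemmas \ref{lem:expansion}(i) and \ref{lem:lyapunov}, $\mathcal V_t$ is nonincreasing. It is also nonnegative. Hence $\nu_t$ is bounded and $\sum_t\norm{\tu_t}^2<\infty$. Since $A$ is Schur stable, $(x_t)$ is square summable.

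\emph{Periodic orbits.} Let $\beta\gamma>\kappa$. To a finite input of \eqref{e:scalar} with $x_0=0$, assign the pair
\[
(q,D)=\Bigl(\sum_te_tx_t,\ \sum_t\bigl(\beta|e_t|\norm{Cx_t}-\kappa e_t^2\bigr)\Bigr).
\]
Let $\mathcal C\subset\mathcal R\times\R$ be the set of pairs of excursions. Concatenating excursions adds their pairs, and scaling an input multiplies its pair by the square of the scale. So $\mathcal C$ is a convex cone. By completion, its closure contains the pair of every finite input. We first show that $\mathcal C$ contains a pair with $q=0$ and $D>0$.

Let $\xi_t$ be independent uniform signs, and set
\[
e_0=\xi_0,\qquad e_t=\xi_t\norm{Cx_t}/\gamma\quad(t\ge1).
\]
Then $\E[e_tx_t]=0$, and the $e_t$ are uncorrelated. Therefore
\[
\E\norm{Cx_t}^2=\sum_{j<t}\norm{CA^{t-1-j}b}^2\,\E e_j^2 .
\]
Summing over $t$ and using \eqref{e:gamma}, we find that $Z\Let\sum_{t\ge1}\E\norm{Cx_t}^2$ satisfies
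\[
Z=\gamma^2\sum_{j\ge0}\E e_j^2=\gamma^2+Z .
\]
Thus $Z=\infty$. If the input is stopped after time $L$, then $\E q=0$ and
\[
\E D=-\kappa+\frac{\beta\gamma-\kappa}{\gamma^2}\sum_{t=1}^L\E\norm{Cx_t}^2,
\]
which is positive for large $L$. This expectation is a finite convex combination of pairs. Hence the closure of $\mathcal C$ contains a point $(0,D_0)$ with $D_0>0$.

The input with $e_0=1$, $e_k=\pm1$ and all other entries zero has $q=\pm A^{k-1}b$. The projection of $\mathcal C$ onto $\mathcal R$ is therefore a dense convex cone, so it equals $\mathcal R$. Fix elements of $\mathcal C$ whose first components are the vectors of a basis of $\mathcal R$ and their negatives. Take $(q_j,D_j)\in\mathcal C$ tending to $(0,D_0)$. Adding nonnegative multiples of the fixed elements, of size $O(\norm{q_j})$, cancels $q_j$ and changes $D_j$ by $o(1)$. For large $j$, this gives an excursion with $q=0$ and $D>0$.

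Lemma \ref{lem:simple} now gives a simple cycle $e^0$ with $q(e^0)=0$, with $D>0$ over a half-period, and at which the derivative of $q$ is surjective. The smooth map
\[
(e,\delta)\mapsto\sum_{t<T}\frac{e_tx_t}{\sigma^2+\delta^2\norm{Sx_t}^2}\in\mathcal R
\]
equals $q(e)/\sigma^2$ at $\delta=0$. By the implicit function theorem, it has zeros $e^\delta$ with $e^\delta\to e^0$ as $\delta\to0$. For small $\delta$, the cycle $\delta e^\delta$ is simple and satisfies \eqref{e:balance} and \eqref{e:surplus}. Lemma \ref{lem:realize} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
(i) With ideal cancellation, $\tu_t=\varepsilon_t(x_t)$, and the lower bound is the small-gain theorem.

If $G(1)\ne0$, choose a unit vector $v_1$ with $\norm{G(1)v_1}=\norm{G(1)}$. The error $\varepsilon(x)=\norm{Cx}v_1/\norm{G(1)}$ makes $(I-A)^{-1}Bv_1\ne0$ an equilibrium. Hence $\beta_{\rm id}\le1/\norm{G(1)}$.

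Next take $\varepsilon_t(x)=\pm\norm{Cx}v/\gamma$, choosing each sign so that $\varepsilon_t(x_t)^\top B^\top PAx_t\ge0$. Then
\[
\norm{x_{t+1}}_P^2\ge\norm{Ax_t}_P^2+\norm{Cx_t}^2=\norm{x_t}_P^2,
\]
so $\beta_{\rm id}\le1/\gamma$.

(ii) As $\rho\downarrow0$, the Riccati solution $P_\rho$ decreases to some $P_0\succeq Q$. Passing to the limit in the Bellman inequality gives
\[
\norm x_{P_0}^2\le\norm{Cx}^2+\norm{A_0x+Bu}_{P_0}^2\qquad\text{for all }x,u .
\]
Iterating this along the nominal loop shows that $P_0\preceq P$. Also $P\preceq P_\rho$, because $P$ omits the control cost. Hence $\gamma^2\to\gamma_0^2\Let\lambda_{\max}(B^\top P_0B)>0$.

Let $v_0$ be a corresponding unit eigenvector. Take $W^\ast=0$ and $h_t(x)=\pm\norm{Cx}v_0/\gamma_0$. Given a deterministic causal controller and $x_0\ne0$, choose the signs recursively so that $h_t(x_t)^\top B^\top P_0(A_0x_t+Bu_t)\ge0$. Then
\[
\norm{x_{t+1}}_{P_0}^2\ge\norm{A_0x_t+Bu_t}_{P_0}^2+\norm{Cx_t}^2\ge\norm{x_t}_{P_0}^2,
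\]
and the state does not converge to the origin.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nonlinear}]
By \eqref{e:region}, $x_0\in\mathcal X_c$. Suppose that $x_0,\dots,x_t\in\mathcal X_c$, and let $j\le t$. Since $\norm{K_j}_F^2\le\bar W_+$ and $\norm{\phi_j}^2\le\sigma^2+s^2c$, condition \eqref{e:authority} gives $\|u_j^a\|\le\bar u$. The control constraint therefore holds.

Using $\zeta^2\le V_m$, $\beta<\kappa/\gamma$ and the Cauchy--Schwarz inequality, we also get
\[
\norm{h_j(x_j)}\le\sigma\sqrt{\bar W}+s\sqrt c\,\frac{\kappa}{s\gamma}\le\sqrt{(\sigma^2+s^2c)\bar W_+}\le\bar u .
\]
So $\norm{\tu_j}\le2\bar u$, and Lemmas \ref{lem:expansion}(ii) and \ref{lem:lyapunov} give $\mathcal V_{t+1}\le\mathcal V_0$. Since $K_0=0$ and $\norm{W^\circ}_F^2\le\bar W_+$, condition \eqref{e:region} yields $V_m(x_{t+1})\le c$. By induction, $x_t\in\mathcal X_c\subset\mathcal X$ for all $t$.

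The normalizer is thus bounded. Summing Lemma \ref{lem:lyapunov} gives $\sum_t\norm{x_t}_Q^2\le\sum_t\zeta(x_t)^2<\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{DeepMPC} P. K. Mishra, M. V. Gasparino, A. E. B. Velasquez, and G. Chowdhary, ``Deep model predictive control with stability guarantees,'' arXiv:2104.07171, 2021.
\bibitem{Mayne} D. Q. Mayne, E. C. Kerrigan, E. J. van Wyk, and P. Falugi, ``Tube-based robust nonlinear model predictive control,'' \emph{Int. J. Robust Nonlinear Control}, vol. 21, 2011.
\bibitem{DMRAC} G. Joshi and G. Chowdhary, ``Deep model reference adaptive control,'' arXiv:1909.08602, 2019.
\bibitem{OPL} R. Ortega, L. Praly, and I. D. Landau, ``Robustness of discrete-time direct adaptive controllers,'' \emph{IEEE Trans. Autom. Control}, vol. 30, 1985.
\bibitem{KA} G. Kreisselmeier and B. D. O. Anderson, ``Robust model reference adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
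\bibitem{HHH} T. Hayakawa, W. M. Haddad, and N. Hovakimyan, ``Neural network adaptive control for a class of nonlinear uncertain dynamical systems with asymptotic stability guarantees,'' \emph{IEEE Trans. Neural Netw.}, vol. 19, 2008.
\bibitem{HSK} B. Hassibi, A. H. Sayed, and T. Kailath, ``$H^\infty$ optimality of the LMS algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 44, 1996.
\bibitem{Kohler} J. K\"ohler, ``Certainty-equivalent adaptive MPC for uncertain nonlinear systems,'' arXiv:2603.17843, 2026.
\bibitem{Anderson} B. D. O. Anderson, ``Adaptive systems, lack of persistency of excitation and bursting phenomena,'' \emph{Automatica}, vol. 21, 1985.
\bibitem{Tsakalis} K. S. Tsakalis, ``Bursting scenaria in adaptive algorithms: Performance limitations and some remedies,'' \emph{Kybernetika}, vol. 33, pp. 17--40, 1997.
\bibitem{AW} K. J. \AA str\"om and B. Wittenmark, ``On self tuning regulators,'' \emph{Automatica}, vol. 9, 1973.
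\bibitem{VTS} V. Vovk, A. Takemura, and G. Shafer, ``Defensive forecasting,'' in \emph{Proc. AISTATS}, 2005.
\bibitem{Paganini} F. Paganini, ``A set-based approach for white noise modeling,'' \emph{IEEE Trans. Autom. Control}, vol. 41, 1996.
\bibitem{WB} J. C. Willems and G. L. Blankenship, ``Frequency domain stability criteria for stochastic systems,'' \emph{IEEE Trans. Autom. Control}, vol. 16, 1971.
\bibitem{Johansson} R. Johansson, ``Global Lyapunov stability and exponential convergence of direct adaptive control,'' \emph{Int. J. Control}, vol. 50, 1989.
\bibitem{AKG} M. Athans, R. Ku, and S. B. Gershwin, ``The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 22, 1977.
\bibitem{FuXie} M. Fu and L. Xie, ``The sector bound approach to quantized feedback control,'' \emph{IEEE Trans. Autom. Control}, vol. 50, 2005.
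\end{thebibliography}
\end{document}
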